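\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{\bf An Elementary Proof of Boundary Stabilization and Observation for an Unstable Multi-dimensional Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the stabilization and observer theorems of Feng, Lang and Liu for a heat equation with Neumann control whose leading eigenvalues are distinct. A change of variables involving finitely many Fourier modes turns each of their systems into three equations that are solved one after another. One scalar energy inequality then gives well-posedness and exponential decay for both systems. No Sylvester equation, semigroup theory or spectral analysis of a closed-loop operator is needed. The observer converges in the original norm if the sensor weight is bounded, as the original setting requires, and in a weighted norm if the weight is only square integrable. The original claim of differentiability up to the initial time needs a compatibility condition, which we show to be necessary and sufficient.
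\end{abstract}

\section{Introduction}\label{S1}

Splitting a parabolic system into finitely many unstable modes and a stable remainder is a classical way to stabilize it \cite{Russell,Triggiani}. Feng, Lang and Liu \cite{FLL} combined this splitting with the dynamics compensation method of \cite{FWG1,FWG2}. For a heat equation in a general domain, they obtained a dynamic boundary feedback \cite[Theorem 3.1]{FLL} and an observer \cite[Theorem 5.1]{FLL}. We reprove both theorems for the same feedback and the same observer. All references to \cite{FLL} concern its arXiv version.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain whose boundary $\Gamma$ is of class $C^2$. Let $\Gamma_1\subset\Gamma$ be non-empty and relatively open, with $\Gamma_0=\Gamma\setminus\overline{\Gamma_1}\ne\emptyset$. For $\mu>0$, the plant is
\begin{equation}\label{plant}
w_t=\Delta w+\mu w\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Gamma_0,\qquad \partial_\nu w=u\ \text{ on }\Gamma_1 .
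\end{equation}
The control is $u$, and the trace of $w$ on $\Gamma_1$ is measured.

Each proof in \cite{FLL} solves an operator Sylvester equation and uses its solution to conjugate a matrix of unbounded operators. It then perturbs an analytic semigroup, locates the spectrum of the new generator, deduces decay from the spectrum, and applies a stability result for cascades. Meng and Feng \cite{MF} take the same route for repeated eigenvalues and several inputs. General stabilizability results are given by Badra and Takahashi \cite{BT} and, for plants with finite-dimensional input and output filters, by Natarajan and Paunonen \cite{NP}. These rest on analytic semigroups and infinite-dimensional Hautus tests.

Our proofs use none of these tools. The changes of variables \eqref{z} and \eqref{eta} below are the transformations of \cite{FLL}, cut off after $N$ modes. Prieur and Tr\'elat \cite{PT} likewise transform only the unstable part in a problem with input delay. The point here is that, after the cut-off, every feedback loop lies inside an ordinary differential equation in $\R^N$. The remaining modes obey a stable heat equation with a known input, and the standard energy estimate handles them. Existence, uniqueness and decay are therefore obtained together. We use only the Poincar\'e and trace inequalities, the eigenfunction expansion of the Laplacian, and variation of constants.

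Put $H=L^2(\Omega)$, $U=L^2(\Gamma_1)$ and $V=\{\psi\in H^1(\Omega):\psi|_{\Gamma_0}=0\}$. By the Poincar\'e and trace inequalities, $V$ is a Hilbert space for $\langle\psi,\chi\rangle_V=\int_\Omega\nabla\psi\cdot\nabla\chi$, and
\begin{equation}\label{trace}
\|\psi\|_U\le C_0\|\psi\|_V,\qquad \psi\in V .
\end{equation}
For $\psi\in V$, $h\in H$ and $g\in U$, the relations $\Delta\psi=h$ and $\partial_\nu\psi|_{\Gamma_1}=g$ are understood through Green's formula
\begin{equation}\label{green}
\langle h,\chi\rangle_H=-\langle\psi,\chi\rangle_V+\langle g,\chi\rangle_U,\qquad\forall\,\chi\in V .
\end{equation}
We call $(\psi,g)$ \emph{compatible} if $\psi\in V$ and \eqref{green} holds for some $h\in H$. Let $A=\Delta$ on $D(A)=\{\psi:(\psi,0)\text{ is compatible}\}$. This is the self-adjoint mixed Laplacian. Its domain is described in \cite{FLL} as a subspace of $H^2(\Omega)$, but we do not need this regularity. The operator $A$ has eigenvalues $0>\lambda_1\ge\lambda_2\ge\cdots\to-\infty$, with eigenfunctions $\phi_j$ forming an orthonormal basis of $H$. Write $a_j=\lambda_j+\mu$.

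\begin{assumption}\label{As}
The integer $N\ge1$ satisfies $a_{N+1}<0$, and $\lambda_1,\dots,\lambda_N$ are distinct.
\end{assumption}

This follows from \cite[Assumption 1.1]{FLL}, in which all eigenvalues are simple. Three points in the original statements need care.
\begin{itemize}
\item Theorem 3.1 of \cite{FLL} asserts $C^1$ regularity on $[0,\infty)$ for all initial states in $D(A)\times U$. This is false whenever the second component is non-zero. We prove that every solution is classical for $t>0$, and determine exactly when it is so at $t=0$.
\item The feedback and the observer are written in \cite{FLL} through auxiliary elliptic problems, which the hypotheses there do not always make uniquely solvable. We use explicit formulas. They agree with \cite{FLL} when those problems are uniquely solvable, and remain meaningful in the other cases.
\item Multiplication by the sensor weight $q\in U$ is taken in \cite[(5.2)]{FLL} to be a bounded operator on $U$, which means that $q\in L^\infty(\Gamma_1)$. We prove the original conclusion in that case, and a weighted version for unbounded $q$.
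\end{itemize}

Section \ref{S2} contains the energy estimate. Sections \ref{S3} and \ref{S4} treat the feedback and the observer, and Section \ref{S5} concludes. The Appendix gives a formula for the gains and an example concerning unbounded $q$.

Throughout, $\psi_j=\int_\Omega\psi\phi_j$ for a function $\psi$ on $\Omega$, and $g_j=\int_{\Gamma_1}g\phi_j$ for a function $g$ on $\Gamma_1$. We put $\Lambda={\rm diag}(a_1,\dots,a_N)$. For a square matrix $M$ we write $\delta(M)=-\max\{{\rm Re}\,s:s\in\sigma(M)\}$, so that $M$ is Hurwitz when $\delta(M)>0$. Constants $C$ do not depend on time, initial states or inputs.

\section{A spectral truncation estimate}\label{S2}

This section contains the only estimate on the heat equation that we need. Since $\langle\psi,\phi_j\rangle_V=|\lambda_j|\psi_j$, the functions $\phi_j/\sqrt{|\lambda_j|}$ form an orthonormal basis of $V$. Apply Parseval's identity to $\psi\in V$ and to the functional $\langle g,\cdot\rangle_U$ on $V$. By \eqref{trace}, this gives
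\begin{equation}\label{parseval}
\|\psi\|_V^2=\sum_{j}|\lambda_j|\psi_j^2,\qquad \sum_j\frac{g_j^2}{|\lambda_j|}\le C_0^2\|g\|_U^2 .
\end{equation}
Consequently, for $\psi,h\in H$ and $g\in U$,
\begin{equation}\label{greenj}
\psi\in V\text{ and \eqref{green} holds}\quad\Longleftrightarrow\quad h_j=\lambda_j\psi_j+g_j\ \text{ for all }j .
\end{equation}
Indeed, the right side and \eqref{parseval} give $\sum|\lambda_j|\psi_j^2<\infty$, so that $\psi\in V$, and it suffices to test \eqref{green} on the basis.

Testing \eqref{plant} against $\phi_j$ gives
\begin{equation}\label{modes}
\dot w_j=a_jw_j+u_j,\qquad j\ge1 .
\end{equation}
A \emph{solution} of \eqref{plant} is a function $w\in C([0,\infty);H)$ satisfying \eqref{modes}. Differential equations in time are understood in integrated form, and an interior source adds its $j$th coefficient to the right side of \eqref{modes}.

\begin{lemma}\label{tail}
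Let $0<\omega<-a_{N+1}$ and $u\in L^2_{\rm loc}([0,\infty);U)$. For $j>N$, let $w_j$ solve \eqref{modes}, with $\sum_{j>N}w_j(0)^2<\infty$. Then $r=\sum_{j>N}w_j\phi_j$ belongs to $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, and
\begin{equation}\label{energy}
e^{2\omega t}\|r(t)\|_H^2+\int_0^te^{2\omega s}\|r(s)\|_V^2\,ds\le C\Big(\|r(0)\|_H^2+\int_0^te^{2\omega s}\|u(s)\|_U^2\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $c=1-(\mu+\omega)/|\lambda_{N+1}|>0$. For $j>N$ we have $a_j+\omega\le-c|\lambda_j|$, and hence
\[
\frac{d}{dt}\big(e^{2\omega t}w_j^2\big)\le e^{2\omega t}\big(-2c|\lambda_j|w_j^2+2w_ju_j\big)\le e^{2\omega t}\Big(-c|\lambda_j|w_j^2+\frac{u_j^2}{c|\lambda_j|}\Big).
\]
Integration yields
\[
e^{2\omega t}w_j(t)^2+c\int_0^te^{2\omega s}|\lambda_j|w_j^2\,ds\le w_j(0)^2+\frac1c\int_0^te^{2\omega s}\frac{u_j^2}{|\lambda_j|}\,ds .
\]
The right side is non-decreasing in $t$ and, by \eqref{parseval}, summable in $j$. So the series for $r$ converges in $C([0,T];H)$ and in $L^2(0,T;V)$ for every $T$. Summing over $j>N$ gives \eqref{energy}.
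\end{proof}

Adding the first $N$ modes, we see that \eqref{plant} has exactly one solution for every $w(0)\in H$ and $u\in L^2_{\rm loc}([0,\infty);U)$. It lies in $L^2_{\rm loc}([0,\infty);V)$, so by density it satisfies the equation against every test function in $V$. It is thus also a solution in the sense of \cite{FLL}, where the equation is posed in the dual of $V$.

\section{State feedback}\label{S3}

This section proves the stabilization theorem. As in \cite{FLL}, let $\alpha>0$ and $p\in U$ satisfy
\begin{equation}\label{hp}
p_j\ne0,\qquad \alpha+a_j\ne0,\qquad j=1,\dots,N .
\end{equation}
For a row vector $L=(l_1,\dots,l_N)$, the controller of \cite[(3.23)]{FLL} is
\begin{equation}\label{orig}
u=v,\qquad \dot v=-\alpha v-p\sum_{j=1}^Nl_j\langle w-\varphi_v,\phi_j\rangle_H ,
\end{equation}
where $\varphi_g\in V$ solves $\Delta\varphi_g=-(\alpha+\mu)\varphi_g$ with $\partial_\nu\varphi_g|_{\Gamma_1}=g$. The gain is chosen to make $\Lambda+FL$ Hurwitz, where $F=(f_1,\dots,f_N)^\top$ and $f_j=\langle\varphi_p,\phi_j\rangle_H$.

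By \eqref{greenj}, the problem for $\varphi_g$ says exactly that
\begin{equation}\label{ell}
(\alpha+a_j)\langle\varphi_g,\phi_j\rangle_H=-g_j,\qquad j\ge1 .
\end{equation}
So $f_j$ and the inner products in \eqref{orig} are, respectively,
\begin{equation}\label{z}
f_j=-\frac{p_j}{\alpha+a_j},\qquad z_j=w_j+\frac{v_j}{\alpha+a_j},\qquad j=1,\dots,N .
\end{equation}
With $Z=(z_1,\dots,z_N)^\top$, the closed-loop system is
\begin{equation}\label{closed}
\dot w_j=a_jw_j+v_j\quad(j\ge1),\qquad \dot v=-\alpha v-p\,LZ .
\end{equation}

If $\alpha+a_j\ne0$ for all $j$, then \eqref{ell} has a unique solution by \eqref{parseval}, and \eqref{closed} is the system of \cite{FLL}. However, \eqref{hp} allows $\alpha+a_j=0$ for some $j>N$, and then $\varphi_g$ exists only if $g_j=0$. We cover this case too by taking \eqref{z} and \eqref{closed} as the definitions.

\begin{theorem}\label{T1}
Let Assumption \ref{As} hold, and let $\alpha>0$ and $p\in U$ satisfy \eqref{hp}. Then there is an $L$ for which $\Lambda+FL$ is Hurwitz. For every such $L$ and every $(w(0),v(0))\in H\times U$, the following statements hold.
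\begin{enumerate}
\item[\rm(i)] System \eqref{closed} has a unique solution $(w,v)\in C([0,\infty);H\times U)$. If $0<\omega<\omega_c:=\min\{\alpha,-a_{N+1},\delta(\Lambda+FL)\}$, then
\begin{equation}\label{decay}
\|(w(t),v(t))\|_{H\times U}\le Ce^{-\omega t}\|(w(0),v(0))\|_{H\times U},\qquad t\ge0 .
\end{equation}
\item[\rm(ii)] The solution is classical on $(0,\infty)$: it is $C^1$ with values in $H\times U$, the pair $(w(t),v(t))$ is compatible, and $w_t=\Delta w+\mu w$ in $H$. It is $C^1$ on $[0,\infty)$, and then classical there, if and only if $(w(0),v(0))$ is compatible. When $w(0)\in D(A)$, this condition is equivalent to $v(0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The numbers $a_1,\dots,a_N$ are distinct and no $f_j$ vanishes, so Lemma \ref{poles} provides $L$.

(i) The equation for $v$ gives $\dot v_j-a_jv_j=-(\alpha+a_j)v_j-p_jLZ$. Divide by $\alpha+a_j$ and add $\dot w_j-a_jw_j$ to get
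\[
\dot z_j-a_jz_j-f_jLZ=\dot w_j-a_jw_j-v_j,\qquad j=1,\dots,N .
\]
Let $r=\sum_{j>N}w_j\phi_j$. The linear change of variables $(w,v)\mapsto(Z,v,r)$ and its inverse are bounded. By the last identity, it turns \eqref{closed} into the equivalent system
\begin{equation}\label{chain}
\dot Z=(\Lambda+FL)Z,\qquad \dot v=-\alpha v-p\,LZ,\qquad \dot w_j=a_jw_j+v_j\quad(j>N).
\end{equation}
The first equation determines $Z$, the second then determines $v$, and the third determines $r$, which is continuous by Lemma \ref{tail}. This proves existence and uniqueness.

Fix $\omega<\omega'<\omega_c$. Then $|Z(t)|\le Ce^{-\omega't}|Z(0)|$. Since $\omega'<\alpha$,
\[
\|v(t)\|_U\le e^{-\alpha t}\|v(0)\|_U+C\int_0^te^{-\alpha(t-s)}|Z(s)|\,ds\le Ce^{-\omega't}\big(\|v(0)\|_U+|Z(0)|\big).
\]
Inserting $u=v$ in \eqref{energy} gives $\|r(t)\|_H\le Ce^{-\omega t}(\|r(0)\|_H+\|v(0)\|_U+|Z(0)|)$. This proves \eqref{decay}.

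(ii) By \eqref{chain}, $v\in C^1([0,\infty);U)$. Let $y\in C([0,\infty);H)$ solve \eqref{plant} with input $\dot v$ and $y(0)=0$. Differentiating the scalar equations in \eqref{closed}, we find
\[
\dot w_j(t)=e^{a_jt}d_j+y_j(t),\qquad d_j=a_jw_j(0)+v_j(0).
\]
By \eqref{parseval}, $(d_j/\lambda_j)\in\ell^2$. Also, $|\lambda_j|e^{a_jt}$ is bounded uniformly in $j$ on compact subsets of $(0,\infty)$. Hence $\sum\dot w_j\phi_j$ is a continuous $H$-valued function on $(0,\infty)$, and on $[0,\infty)$ if $(d_j)\in\ell^2$. Comparing coefficients shows that $w$ is a primitive of this function, so $w$ is $C^1$ on the same interval. Conversely, if $\dot w(0)$ exists in $H$, then its coefficients $d_j$ are square summable.

By \eqref{greenj}, $(d_j)\in\ell^2$ means that $(w(0),v(0))$ is compatible. Applied to $h=\dot w(t)-\mu w(t)$, the same equivalence shows that the solution is classical wherever it is $C^1$.

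Finally, suppose that $(w(0),0)$ and $(w(0),v(0))$ are both compatible. Subtracting the two formulas \eqref{green} gives an $h\in H$ with $\langle h,\chi\rangle_H=\langle v(0),\chi\rangle_U$ for all $\chi\in V$. Taking $\chi\in C_c^\infty(\Omega)$ gives $h=0$. Taking smooth $\chi$ that vanish near $\Gamma\setminus\Gamma_1$ then gives $v(0)=0$.
\end{proof}

\begin{remark}
Estimate \eqref{decay} fails for every $\omega>\omega_c$. To see this, use three solutions of \eqref{chain}: one in which $Z$ is a slowest mode of $\Lambda+FL$; one with $Z=0$ and $v(0)\ne0$; and one with $Z=0$, $v=0$ and $r(0)=\phi_{N+1}$.
\end{remark}

\section{Observer design}\label{S4}

This section proves the observer theorem by the same three steps, taken in reverse order. As in \cite{FLL}, let $\beta>0$ and $q\in U$ satisfy
\begin{equation}\label{hq}
q_j\ne0,\qquad\beta+a_j\ne0,\qquad j=1,\dots,N .
\end{equation}
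The plant \eqref{plant} is extended by the sensor dynamics
\begin{equation}\label{sensor}
\dot v=-\beta v+qw\ \text{ on }\Gamma_1,\qquad y_v=\int_{\Gamma_1}v .
\end{equation}
Define $J=(J_1,\dots,J_N)$ and $\xi_1,\dots,\xi_N$ by
\[
\xi_j=\frac{\phi_j}{\beta+a_j},\qquad J_j=-\int_{\Gamma_1}q\xi_j=-\frac{q_j}{\beta+a_j}.
\]
The function $\xi_j$ solves $(\beta+\mu+A)\xi_j=\phi_j$, which is its definition in \cite[(5.18)]{FLL}. It is the only solution unless $\beta+a_i=0$ for some $i>N$, and in that case it is the solution we choose. For $K=(k_1,\dots,k_N)^\top$, the observer of \cite{FLL} is
\begin{equation}\label{obs}
\left\{\begin{aligned}
&\hat w_t=\Delta\hat w+\mu\hat w+\varepsilon\sum_{j=1}^Nk_j\phi_j\ \text{ in }\Omega,\qquad \hat w|_{\Gamma_0}=0,\qquad\partial_\nu\hat w|_{\Gamma_1}=u,\\
&\hat v_t=-\beta\hat v+q\hat w+\varepsilon q\sum_{j=1}^Nk_j\xi_j\ \text{ on }\Gamma_1,\qquad\varepsilon=y_v-\int_{\Gamma_1}\hat v .
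\end{aligned}\right.
\end{equation}
The correction term does not act on the modes $j>N$ of $\hat w$. By Lemma \ref{tail} and \eqref{trace}, the traces of $w$ and $\hat w$ are therefore defined in $L^2_{\rm loc}([0,\infty);U)$.

Let $Y$ be the Hilbert space of functions on $\Gamma_1$ with norm $\|h\|_Y=\|h/(1+|q|)\|_U$. Then $U\subset Y$ and
\begin{equation}\label{Y}
\|qg\|_Y\le\|g\|_U,\qquad\Big|\int_{\Gamma_1}h\Big|\le\big\|1+|q|\big\|_U\,\|h\|_Y .
\end{equation}
If multiplication by $q$ is bounded on $U$, as in \cite{FLL}, then $Y=U$ with equivalent norms.

\begin{theorem}\label{T2}
Let Assumption \ref{As} hold, and let $\beta>0$ and $q\in U$ satisfy \eqref{hq}. Then there is a $K$ for which $\Lambda+KJ$ is Hurwitz. Fix any such $K$, any $u\in L^2_{\rm loc}([0,\infty);U)$ and any initial states in $H\times Y$. Then system \eqref{plant}, \eqref{sensor} and observer \eqref{obs} have unique solutions in $C([0,\infty);H\times Y)$. If $0<\omega<\min\{\beta,-a_{N+1},\delta(\Lambda+KJ)\}$, then
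\begin{equation}\label{conv}
e^{\omega t}\|(w(t)-\hat w(t),\,v(t)-\hat v(t))\|_{H\times Y}\to0\quad\text{as }t\to\infty .
\end{equation}
If $q\in L^\infty(\Gamma_1)$, all of this holds with $Y=L^2(\Gamma_1)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{poles} to $J^\top$ and transpose to obtain $K$. Section \ref{S2} gives $w$, and variation of constants in \eqref{sensor} gives $v$. It remains to solve for the errors $\tilde w=w-\hat w$ and $\tilde v=v-\hat v$. The observer equations are equivalent to
\begin{equation}\label{err}
\left\{\begin{aligned}
&\dot{\tilde w}_j=a_j\tilde w_j-k_j\varepsilon\quad(j\le N),\qquad\dot{\tilde w}_j=a_j\tilde w_j\quad(j>N),\\
&\dot{\tilde v}+\beta\tilde v=q\tilde w-\varepsilon q\sum_{j=1}^Nk_j\xi_j,\qquad\varepsilon=\int_{\Gamma_1}\tilde v .
\end{aligned}\right.
\end{equation}
Introduce
\begin{equation}\label{eta}
r=\sum_{j>N}\tilde w_j\phi_j,\qquad\eta=\tilde v-q\sum_{j=1}^N\tilde w_j\xi_j\in Y,\qquad E=(\tilde w_1,\dots,\tilde w_N)^\top .
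\end{equation}
This linear change of variables and its inverse are bounded, and $\varepsilon=\int_{\Gamma_1}\eta-JE$. The first line of \eqref{err} gives
\[
\Big(\frac d{dt}+\beta\Big)(\tilde w_j\xi_j)=\tilde w_j\phi_j-\varepsilon k_j\xi_j,\qquad j=1,\dots,N .
\]
Multiply by $q$, sum over $j$, and subtract from the equation for $\tilde v$. System \eqref{err} becomes the equivalent system
\begin{equation}\label{chain2}
\dot{\tilde w}_j=a_j\tilde w_j\quad(j>N),\qquad\dot\eta=-\beta\eta+qr,\qquad\dot E=(\Lambda+KJ)E-K\int_{\Gamma_1}\eta .
\end{equation}
By Lemma \ref{tail} and \eqref{Y}, these equations determine continuous functions $r$, $\eta$ and $E$ in turn. This proves existence and uniqueness.

Estimate \eqref{energy} with zero input and \eqref{trace} give
\[
e^{\omega t}\|r(t)\|_H\le C\|r(0)\|_H,\qquad\int_0^\infty e^{2\omega s}\|r(s)\|_U^2\,ds\le C\|r(0)\|_H^2 .
\]
Since $\omega<\beta$, the Cauchy--Schwarz inequality yields
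\[
e^{\omega t}\|\eta(t)\|_Y\le\|\eta(0)\|_Y+\int_0^te^{-(\beta-\omega)(t-s)}e^{\omega s}\|r(s)\|_U\,ds\le\|\eta(0)\|_Y+C\|r(0)\|_H .
\]
The function $e^{\omega t}\|e^{(\Lambda+KJ)t}\|$ is bounded and integrable on $[0,\infty)$. Variation of constants in the last equation of \eqref{chain2} therefore gives
\[
e^{\omega t}|E(t)|\le C\Big(|E(0)|+\sup_{s\ge0}e^{\omega s}\|\eta(s)\|_Y\Big).
\]
So the left side of \eqref{conv} is bounded for every admissible $\omega$. Using this bound for a slightly larger $\omega$ proves \eqref{conv}.
\end{proof}

\section{Conclusions}\label{S5}

Under Assumption \ref{As}, the closed-loop system and the observer error of \cite{FLL} are equivalent to the triangular systems \eqref{chain} and \eqref{chain2}. Each consists of a Hurwitz system in $\R^N$, a stable first-order filter and the stable modes of the heat equation. Solving these in order proves both theorems, with the regularity claim at $t=0$ corrected, and gives explicit decay rates.

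\section{Appendix}

The following pole placement formula is classical; see \cite{MM,MX}.

\begin{lemma}\label{poles}
Let $a_1,\dots,a_N\in\R$ be distinct, and let $F=(f_1,\dots,f_N)^\top\in\R^N$ have no zero entry. Then $\Lambda+FL$ is Hurwitz for
\[
l_j=-\frac{(a_j+1)^N}{f_j\prod_{i\ne j}(a_j-a_i)},\qquad j=1,\dots,N .
\]
\end{lemma}

\begin{proof}
Since $FL$ has rank at most one,
\[
\det(s-\Lambda-FL)=\prod_{i=1}^N(s-a_i)-\sum_{j=1}^Nf_jl_j\prod_{i\ne j}(s-a_i).
\]
This monic polynomial of degree $N$ agrees with $(s+1)^N$ at the $N$ points $a_j$. The two polynomials are therefore equal.
\end{proof}

The next example is not used in the proofs. It shows that $Y$ cannot in general be replaced by $U$ in Theorem \ref{T2} when $q$ is unbounded.

\begin{example}
Let $n\ge4$, and suppose that the hypotheses of Theorem \ref{T2} hold for some weight. For $g\in U$, define $\Psi g\in V$ by $\langle\Psi g,\chi\rangle_V=\langle g,\chi\rangle_U$ for all $\chi\in V$.

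Some $\Psi g$ has an unbounded trace on $\Gamma_1$. Otherwise the closed graph theorem would give $\|\Psi g\|_{L^\infty(\Gamma_1)}\le C\|g\|_U$, and hence
\[
\langle g,\chi\rangle_U^2\le\|\chi\|_V^2\,\langle g,\Psi g\rangle_U\le C\|\chi\|_V^2\,\|g\|_{L^1(\Gamma_1)}\|g\|_U .
\]
Fix $x_0\in\Gamma_1$ and a small $\rho>0$. Let $g$ be the indicator function of $\{x\in\Gamma_1:|x-x_0|<\rho\}$, and let $\chi=\max\{2-|x-x_0|/\rho,\,0\}$. The inequality gives $\rho^{2(n-1)}\le C\rho^{n-2}\rho^{3(n-1)/2}$, that is, $1\le C\rho^{(n-3)/2}$. This is false as $\rho\to0$.

Now fix a $g$ for which $\Psi g$ has an unbounded trace. Then $\{q\in U:q\Psi g\in U\}$ is a proper subspace of $U$, so it has empty interior. The weights satisfying \eqref{hq} form a non-empty open set, so one of them has $q\Psi g\notin U$. Take this $q$, together with $u=e^{\mu t}g$, $w=e^{\mu t}\Psi g$ and $v(0)=0$, and start the observer at the state of the plant. Then
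\[
\hat v(t)=v(t)=\frac{e^{\mu t}-e^{-\beta t}}{\mu+\beta}\,q\Psi g\notin U\qquad\text{for all }t>0 .
\]
\end{example}

\end{document}
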